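\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem*{fact}{Fact}
\newtheorem*{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Simple Proof of the Hardness of Checking Partial Total Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We give a short proof of Carter and Johnson's theorem that checking partial sign regularity, strict or weak, is co-NP-complete. It applies to any signature whose $k$th sign can be obtained in time polynomial in $k$; hardness under Turing reductions needs no assumption on the signature. The inductive construction of sign regular matrices behind the original proof is replaced by one determinant identity for a Hilbert matrix minus a constant. As a consequence, checking partial total positivity or nonnegativity remains co-NP-complete when all numerators and denominators are polynomially bounded.
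\end{abstract}

\section{Background}

A \textit{signature} is a sequence $(e_i)$ of signs $\pm1$. A matrix is \textit{strictly sign regular} (SSR) with this signature if, for each $r$, all of its $r$-by-$r$ minors have sign $e_r$, and \textit{weakly sign regular} (WSR) if they are also allowed to vanish. The signature $(1,1,\dots)$ gives the \textit{totally positive} (TP) and \textit{totally nonnegative} (TN) matrices. In a \textit{partial matrix}, some entries are left unspecified, and imposing the same conditions on just the fully specified minors defines \textit{partial} SSR, WSR, TP, and TN.

Carter and Johnson \cite{CJ21} showed that each of these partial properties is co-NP-complete to check. They take an SSR matrix whose signature first differs from $(e_i)$ in position $k$ and erase some of its entries. The result is partial SSR, or partial WSR, exactly when no $k$-by-$k$ submatrix is left intact, and deciding whether one is left is the NP-complete \textsc{balanced biclique} problem \cite{Joh87}. We keep this idea.

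The work lies in producing the SSR matrix. Its existence goes back to Gantmacher and Krein \cite{GK02}, and is quoted in \cite{CJ21} from \cite{And87}, with a pointer to an induction by bordering. Choudhury and Yadav \cite{CY24} carry out such an induction in full. It takes several pages, using a criterion in terms of contiguous minors and, for each new row or column, a succession of sufficiently large coefficients or sufficiently small perturbations. A reduction needs still more, since the matrix must be written down in polynomial time, and so with polynomially many bits. This point is not treated in \cite{CJ21}.

In Section~\ref{ssr}, we replace all of this by a formula. Subtracting a constant from the entries of a shifted Hilbert matrix makes every minor from a chosen size onward negative and leaves the smaller ones positive. One such matrix is enough for TP and TN, and products of them give every signature. The ingredients are classical: Cauchy's determinant, the sum of the entries of an inverse Cauchy matrix \cite[\S1.2.3]{Knu97}, and the fact that signatures multiply \cite{And87}. Another explicit SSR family with a signature depending on a parameter, obtained from entrywise powers, appears in \cite{Jai17}.

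In Section~\ref{main}, we prove the theorem directly from \textsc{clique}. The only results quoted are the NP-completeness of \textsc{clique}, the formulas of Cauchy and Cauchy--Binet, and the polynomial time evaluation of determinants.

Finally, the theorem of \cite{CJ21} is stated for any signature, and its proof consults the signs $e_i$ freely. Ours works for any signature on the same terms. For co-NP-completeness in the usual sense, we assume that $e_k$ can be computed in time polynomial in $k$. In Section~\ref{any}, we show that some assumption is unavoidable, but that hardness under Turing reductions requires none.

\section{SSR Matrices in Polynomial Time}
\label{ssr}

We begin by recalling Cauchy's determinant; see \cite[\S1.2.3]{Knu97}.

\begin{fact}
If $0<x_1<\dots<x_r$ and $0<y_1<\dots<y_r$, then
\[ \det\left[\frac{1}{x_a+y_b}\right]_{a,b=1}^r=\frac{\prod_{a<b}(x_b-x_a)(y_b-y_a)}{\prod_{a,b}(x_a+y_b)}>0. \]
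\end{fact}

Fix a positive integer $n$ and let $N=3n^2$. For $t=1,\dots,n+1$, define the $n$-by-$n$ matrix
\[ H_t=\left[\frac{1}{N+i+j}-\frac{1}{tN}\right]_{i,j=1}^n. \]

\begin{lemma}
The $r$-by-$r$ minors of $H_t$ are positive if $r<t$ and negative if $r\ge t$.
\end{lemma}
\begin{proof}
The submatrix in rows $i_1<\dots<i_r$ and columns $j_1<\dots<j_r$ is $C-J/(tN)$, in which $J$ is the all-ones matrix and $C=[1/(N+i_a+j_b)]$. By the Fact, $\det C>0$. With $P=\diag(N+i_a)$ and $Q=\diag(j_b)$, we have $J=PC+CQ$, so
\begin{equation}\label{trace}
\tr(C^{-1}J)=\tr P+\tr Q=rN+s,\qquad s=\sum_{a=1}^r(i_a+j_a).
\end{equation}
Since $\det(I-R)=1-\tr R$ for any $R$ of rank one,
\[ \det\left(C-\frac{J}{tN}\right)=\det C\cdot\left(1-\frac{rN+s}{tN}\right). \]
As $0<s\le 2n^2<N$, the last factor is positive if $r<t$ and negative if $r\ge t$.
\end{proof}

Equation \eqref{trace} is the known formula for the entry sum of $C^{-1}$, and our derivation of it is essentially that of Grinberg \cite{Gri22}.

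To obtain any signature, we start from the TP matrix $H_{n+1}$ and use one more factor for each change of sign:

\begin{prop}
Given $f_1,\dots,f_n\in\{-1,1\}$, set $f_0=1$. The matrix
\[ X=H_{n+1}\prod_{\substack{1\le t\le n\\ f_t\ne f_{t-1}}}H_t, \]
with the factors in any order, is SSR with signature $(f_i)$ and can be computed in time polynomial in $n$.
\end{prop}
\begin{proof}
By the Cauchy--Binet formula, an $r$-by-$r$ minor of a product $AB$ of $n$-by-$n$ matrices is a nonempty sum of terms, each an $r$-by-$r$ minor of $A$ times one of $B$. Hence a product of SSR matrices is SSR, and the signatures multiply. By the Lemma, the $r$-by-$r$ minors of $X$ acquire one minus sign for each $t\le r$ with $f_t\ne f_{t-1}$, so their sign is $f_r$.

Multiplying by $(6n^3)!$ turns each $H_t$ into an integer matrix with entries of $b=O(n^3\log 2n)$ bits. There are at most $n+1$ factors, so every partial product of these integer matrices has entries of $O(nb)$ bits, and the computation takes polynomial time.
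\end{proof}

\section{Partial Sign Regularity Encodes Clique}
\label{main}

In the problems \textsc{partial $(e_i)$-SSR} and \textsc{partial $(e_i)$-WSR}, the input is a partial matrix with rational entries written in binary, and the question is whether it has the named property for the fixed signature $(e_i)$. The \textsc{clique} problem asks if a simple graph on $p$ vertices has $c$ pairwise adjacent vertices, for a given $c$ with $2\le c\le p$. It is NP-complete \cite{Kar72}.

The proof below combines the sign reversal of \cite{CJ21} with a version of the vertex-edge incidence argument for \textsc{balanced biclique} \cite{Joh87}.

\begin{theorem}
Let $(e_i)$ be any signature. Given access to the signs $e_i$, \textsc{clique} reduces in polynomial time to the complements of \textsc{partial $(e_i)$-SSR} and \textsc{partial $(e_i)$-WSR}, and both complements have witnesses that can be checked in polynomial time. In particular, if $e_k$ can be computed in time polynomial in $k$, both problems are co-NP-complete under many-one reductions.
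\end{theorem}
\begin{proof}
\textbf{Co-NP-hard:} Let $(G,c)$ be an instance of \textsc{clique}, with vertices numbered $1,\dots,p$ and edges numbered $1,\dots,q$. Put $k=p+\binom c2$ and $n=\max(k+c,\,q+p)$. Let $X$ be the matrix of the Proposition for
\[ (f_1,\dots,f_n)=(e_1,\dots,e_{k-1},-e_k,\dots,-e_k). \]
Form $M$ from the first $k+c$ rows and first $q+p$ columns of $X$ by making the $(i,j)$ entry unspecified whenever $i\le p$, $j\le q$, and vertex $i$ lies on edge $j$. This takes polynomial time.

Suppose $G$ has a clique of size $c$. Delete the $c$ rows of its vertices, and keep only the $\binom c2$ columns of its edges and the last $p$ columns. What remains is a specified $k$-by-$k$ submatrix. Its determinant has sign $-e_k$, so $M$ is neither partial SSR nor partial WSR with signature $(e_i)$.

Conversely, suppose $M$ fails to have one of these two properties. Its specified minors of each size $r<k$ have sign $e_r$, so it must contain a specified $k$-by-$k$ submatrix. This submatrix omits only $c$ rows, and it uses at least $k-p=\binom c2$ of the first $q$ columns. Every endpoint of the corresponding edges indexes an omitted row. Thus $G$ has $\binom c2$ edges on at most $c$ vertices, and these form a clique of size $c$.

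\textbf{Co-NP:} A witness consists of the row and column sets of a specified minor that violates the sign condition. The minor can be evaluated exactly in polynomial time \cite{Edm67} and compared with the required sign.
\end{proof}

For TP and TN no product is needed, and we get more:

\begin{cor}
Checking partial TP and checking partial TN are co-NP-complete, even if each column has at most two unspecified entries and all numerators and denominators are $O(n^5)$, where $n$ is the larger dimension of the partial matrix.
\end{cor}
\begin{proof}
When every $e_i$ is $1$, the Lemma allows us to take $X=H_k$ in the reduction. The specified entries of $M$ are then
\[ \frac{(k-1)N-i-j}{kN(N+i+j)}, \]
with $N=3n^2$ and $i,j,k\le n$. The unspecified entries in a column come from the two ends of an edge.
\end{proof}

\section{Arbitrary Signatures}
\label{any}

It remains to consider a signature to which no access is given. The Proposition shows that any method of solving either problem also reveals the signs.

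\begin{theorem}
For every signature $(e_i)$, both \textsc{partial $(e_i)$-SSR} and \textsc{partial $(e_i)$-WSR} are co-NP-hard under polynomial time Turing reductions. If $(e_i)$ is not computable, both are undecidable.
\end{theorem}
\begin{proof}
Suppose we have an oracle for either problem and know $e_1,\dots,e_{r-1}$. Use the Proposition to build an $r$-by-$r$ SSR matrix with signature $(e_1,\dots,e_{r-1},1)$. The oracle accepts it exactly when $e_r=1$. In this way we find $e_1,\dots,e_k$ in time polynomial in $k$, after which we can run the reduction of Section~\ref{main}. If the problem is decidable, the same procedure computes the signature.
\end{proof}

So membership in co-NP does require an assumption on the signature, while each problem is co-NP-complete under Turing reductions whenever it belongs to co-NP at all.

\begin{thebibliography}{Edm67}

\bibitem[And87]{And87}
T.~Ando.
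\newblock Totally positive matrices.
\newblock {\em Linear Algebra and its Applications}, 90:165--219, 1987.

\bibitem[CJ21]{CJ21}
D.~Carter and C.~Johnson.
\newblock The complexity of checking partial total positivity.
\newblock arXiv:2103.08742, 2021.

\bibitem[CY24]{CY24}
P.~N. Choudhury and S.~Yadav.
\newblock Constructing strictly sign regular matrices of all sizes and sign patterns.
\newblock arXiv:2411.14287, 2024.

\bibitem[Edm67]{Edm67}
J.~Edmonds.
\newblock Systems of distinct representatives and linear algebra.
\newblock {\em Journal of Research of the National Bureau of Standards}, 71B:241--245, 1967.

\bibitem[GK02]{GK02}
F.~R. Gantmacher and M.~G. Krein.
\newblock {\em Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}.
\newblock AMS Chelsea, revised edition, 2002.

\bibitem[Gri22]{Gri22}
D.~Grinberg.
\newblock The entry sum of the inverse Cauchy matrix, 2022.
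\newblock \url{https://www.cip.ifi.lmu.de/~grinberg/algebra/invcauchy.pdf}.

\bibitem[Jai17]{Jai17}
T.~Jain.
\newblock Hadamard powers of some positive matrices.
\newblock {\em Linear Algebra and its Applications}, 528:147--158, 2017. arXiv:1803.06803.

\bibitem[Joh87]{Joh87}
D.~S. Johnson.
\newblock The NP-completeness column: An ongoing guide.
\newblock {\em Journal of Algorithms}, 8(3):438--448, 1987.

\bibitem[Kar72]{Kar72}
R.~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Knu97]{Knu97}
D.~E. Knuth.
\newblock {\em The Art of Computer Programming, Volume 1: Fundamental Algorithms}.
\newblock Addison-Wesley, third edition, 1997.

\end{thebibliography}

\end{document}
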